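# Dimension Barriers for Learning PDEs with Stratonovich Backward SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers based on backward stochastic differential equations (BSDEs) are designed for partial differential equations (PDEs) in many variables. Park and Tu showed that the one-step self-consistency loss is biased under Euler–Maruyama (EM) integration, and that in any fixed dimension Heun integration of the Stratonovich BSDE makes the bias vanish with the step-size. We prove that no Stratonovich Runge–Kutta method can make this guarantee uniform in the dimension $d$. For the heat equation with a cubic terminal condition and $N$ time steps, minimizing the Heun loss gives relative error $\Omega(\min\{1,d/N\}+\sqrt d/N)$, even over all smooth functions of polynomial growth. An upper bound shows that the resulting threshold $N\asymp d$ is sharp. For methods with $s$ stages, the best possible threshold on polynomial models is $N\asymp d^{s/(2s-1)}$, and Gauss methods attain it. We then characterize, within a larger family of integrators, those whose bias is bounded independently of $d$. One of them differs from Heun only in where the Itô correction is evaluated, and it satisfies a dimension-free error bound for semilinear heat equations.

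## 1 Introduction

BSDE methods learn the solution of a parabolic PDE by enforcing the chain rule along simulated trajectories [2, 3, 4]. Their purpose is to reach dimensions where meshes are unaffordable. A guarantee for such a method therefore depends as much on how its constants grow with $d$ as on its order in the step-size $\tau$.

Park and Tu [1] proved that the one-step EM loss converges to the mean squared PDE residual plus a penalty on the Hessian of the model. They also proved that the Heun loss converges to the residual term alone, with a remainder $O(\tau^{1/2})$ whose constant may depend on $d$ [1, Theorem 4.4]. Later work uses the Heun loss as an unbiased baseline and concentrates on its cost per step [5]. These results leave open whether the dependence on $d$ is real, whether it affects the learned function, and whether a more accurate integrator would remove it.

We answer all three questions. The Heun residual of the true solution $u^\star$ contains a term proportional to $\nabla\Delta u^\star$. This trace can be of order $\sqrt d$ times the Frobenius norm of $\nabla^3u^\star$, which produces a bias of order $d\tau$. We show that this bias moves the minimizer, and that $\Theta(d)$ steps are necessary and sufficient for a small fixed error. At a fixed step-size, the error of the Heun minimizer on our example is unbounded in $d$, while that of the EM minimizer is at most $1/2$.

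More stages help only in part. A Runge–Kutta method of quadrature order $p$ needs on the order of $d^{\lceil p/2\rceil/(p-1)}$ steps on polynomial models. If the method itself may depend on $d$, a conflict between accuracy and stability still forces $N=\Omega(\sqrt d)$.

These barriers come from using one tableau for both $\mathrm dt$ and $\circ\,\mathrm dB_t$. When the two are decoupled, the bias is bounded independently of $d$ exactly when each stage that uses a fraction $c$ of the Brownian increment uses a fraction $c^2$ of the time step, with a matching drift weight. For the trapezoidal rule, this means evaluating the whole Itô correction at the right endpoint.

## 2 Related Work

Self-consistency losses were developed in [3, 4], and the closest work to ours is [1]. Several later methods address the EM bias without computing second derivatives. Xu and Zhang [6] average several increments from the same state, Seo, Lee and Lee [5] multiply independent residuals, and Cai, Fang and Zhou [7] use a weak formulation. These objectives lie outside the family studied here. The consistency theorems in [1, 5] fix both the model and the dimension. We know of no earlier dimension-dependent lower bound for the minimizers of a Stratonovich self-consistency loss.

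A separate literature studies high-order backward schemes, in which conditional expectations are computed or regressed one time level at a time [8, 9, 10]. Chassagneux and Crisan [8] found an order barrier for Runge–Kutta schemes of that kind. It concerns the attainable power of $\tau$ when the driver depends on the gradient, whereas ours concerns $d$ and is present with no driver.

Our tools are classical. The trace terms are those of the Hu–Meyer formula relating Stratonovich and Itô multiple integrals [13]. The curve $(x+c\xi,t+c^2\tau)$ in Section 6 is the usual Gaussian interpolation path, and the cancellation along it is Gaussian integration by parts [14]. The stability argument for Theorem 6.2 is a standard backward estimate of the kind used in [11, 12]. Itô-type expansions and control variates were applied to deep BSDE solvers in [15, 16].

## 3 Background and Problem Setup

We work on $\mathbb R^d\times[0,T]$, with $T=1$, and consider

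$$R[u]:=\partial_tu+\tfrac12\Delta u-h[u]=0,\qquad u(\cdot,T)=\phi. \tag{3.1}$$

This is the setting of [1] with zero drift and identity diffusion. The forward process is a Brownian motion $B$ started at $0$. **Except in Theorem 6.2, we take $h=0$.**

A function is *admissible* if it is smooth and all its derivatives grow at most polynomially in $x$, uniformly in $t$. All models, and the solution $u^\star$, are admissible. Tensors carry the Frobenius norm $|\cdot|$, and $\|\psi\|_t^2:=\mathbb E|\psi(B_t)|^2$. For $N\ge2$, put

$$\tau=1/N,\qquad t_n=n\tau,\qquad \xi_n=B_{t_{n+1}}-B_{t_n},\qquad u_n=u(\cdot,t_n).$$

We write $P_t\psi(x)=\mathbb E\psi(x+B_t)$ and $P=P_\tau$.

**Schemes and losses.** An $s$-stage *scheme* has nodes $c_i,\gamma_i\in[0,1]$ and real weights $b_i,a_i$. Its residual and loss are

$$r_n[u]=u_{n+1}(B_{t_{n+1}})-u_n(B_{t_n})-\sum_{i=1}^s\Big(b_i\,\xi_n\cdot\nabla u-\frac{\tau a_i}{2}\Delta u\Big)(B_{t_n}+c_i\xi_n,\ t_n+\gamma_i\tau), \tag{3.2}$$

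$$L(u)=\frac1\tau\sum_{n=0}^{N-1}\mathbb E\,r_n[u]^2 .$$

The Laplacian term is the Itô correction in the Stratonovich BSDE. EM is the single stage $(c,\gamma,b,a)=(0,0,1,0)$.

**Runge–Kutta schemes.** The coefficients of the joint Stratonovich system in [1] do not depend on its backward component. A Runge–Kutta method applied to that system therefore gives (3.2) with $\gamma_i=c_i$ and $a_i=b_i$. Its *order* is the largest $p$ such that $\sum_ib_ic_i^k=1/(k+1)$ for $0\le k<p$. Always $p\le2s$, with equality for the Gauss rule. The scheme is *symmetric* if the measure $\sum_ib_i\delta_{c_i}$ is invariant under $c\mapsto1-c$. Taking $c=(0,1)$ and $b=(\frac12,\frac12)$ gives exactly the one-step Heun loss of [1], which we denote by $L_{\rm Heun}$.

**Bias and error.** As in the analysis of [1], models satisfy the terminal condition exactly. Define

$$\|e\|_{\rm grid}^2=\tau\sum_{n=1}^{N-1}\|e_n\|_{t_n}^2,\qquad \operatorname{err}(u)=\frac{\|u-u^\star\|_{\rm grid}}{\|\phi\|_T},\qquad \operatorname{Bias}(\phi)=\frac{L(u^\star)}{\|\phi\|_T^2}.$$

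Since $R[u^\star]=0$, the bias is the normalized gap between $L$ and the mean squared PDE residual at the solution.

We omit $n=0$ because the Heun loss does not determine $u(0,0)$. Indeed, if $\chi(t_n)=0$ for all $n\ge1$, then adding $\chi(t)(1+2|x|^2/(d\tau))$ to $u$ changes no Heun residual, whatever the value of $\chi(0)$.

## 4 Analysis of the Heun Loss in High Dimension

We first compute the Heun residual exactly and then bound the error of the learned function from both sides. The proofs are in Appendix B.

### 4.1 The Trace Term

View $r_n[u]$ as a function of $(x,\xi)=(B_{t_n},\xi_n)$ and set $\rho_k(x)=\mathbb E_\xi\nabla_\xi^kr_n(x,\xi)$. Parseval's identity for Hermite polynomials gives

$$\mathbb E\,r_n[u]^2=\sum_{k\ge0}\frac{\tau^k}{k!}\|\rho_k\|_{t_n}^2. \tag{4.1}$$

Our example is the following solution of (3.1):

$$q(x,t)=x_1\big(|x|^2-(d+2)t\big). \tag{4.2}$$

After division by $\|q(\cdot,T)\|_T$, each of its spatial derivative tensors has norm at most $\sqrt6$ in $\|\cdot\|_t$, for every $t$ and $d$.

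**Lemma 4.1.** *The Heun residual has coefficients*

$$\begin{aligned}\rho_0&=(1-\tfrac\tau4\Delta)(Pu_{n+1}-u_n),\\ \rho_1&=\tfrac12\nabla(Pu_{n+1}-u_n)-\tfrac\tau4\nabla\Delta Pu_{n+1},\\ \rho_k&=(1-\tfrac k2-\tfrac\tau4\Delta)\nabla^kPu_{n+1}\qquad(k\ge2).\end{aligned}$$

*For $\phi=q(\cdot,T)$, the Heun bias is $(d+4)\tau/8$ and the EM bias is $(3-\tau)/2$.*

On this example, Heun is more biased than EM once $d>12N-8$. The cause is the term $\rho_1=-\frac\tau4\nabla\Delta u^\star_n$. For a sum of functions of single coordinates we have $|\nabla\Delta u^\star|=|\nabla^3u^\star|$, so test problems of that form do not show the growth.

### 4.2 Error of the Learned Solution

A large loss at $u^\star$ need not displace the minimizer, since a rich model might cancel it with a small perturbation. The next theorem excludes this. Let

$$\mathcal V_0=\{\chi_1(t)\,q(x,t)+\chi_2(t)\,x_1:\ \chi_1,\chi_2\text{ smooth},\ \chi_1(T)=\chi_2(T)=0\}.$$

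**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following hold for all $d\ge1$ and $N\ge2$, with $u^\star=q$.*

*(a) Let $\mathcal V\supseteq\mathcal V_0$ be any linear space of admissible functions vanishing at time $T$. Every minimizer $u$ of $L_{\rm Heun}$ over $u^\star+\mathcal V$ satisfies*

$$\operatorname{err}(u)\ge c\big(\min\{1,d\tau\}+\tau\sqrt d\big).$$

*The same bound holds for the limit inferior along every minimizing sequence.*

*(b) Every admissible $u$ with terminal value $\phi$ and $\operatorname{err}(u)\le1/12$ satisfies*

$$L_{\rm Heun}(u)/\|\phi\|_T^2\ge(d+2)\tau/160 .$$

*For some function in $u^\star+\mathcal V_0$, this ratio is at most $\sqrt{(d+2)\tau/8}+\tau/4$.*

Part (b) applies to nonlinear classes such as neural networks. When $d\tau$ is large, any class containing a model with nearly the loss of that explicit competitor prefers it to every accurate model. For comparison, the EM minimizer over $u^\star+\mathcal V_0$ has error at most $1/2$ for all $d$ and $N$ (Appendix B.2).

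The threshold $N\asymp d$ in Theorem 4.2 is sharp.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every admissible $\phi$ and every admissible $u$ with terminal value $\phi$,*

$$\|u-u^\star\|_{\rm grid}^2\le C(1+d\tau)\big(L_{\rm Heun}(u)+L_{\rm Heun}(u^\star)\big),\qquad L_{\rm Heun}(u^\star)\le\frac{d\tau}{4}\|\nabla^3\phi\|_T^2 .$$

Thus, for $N\ge d$, a minimizer over any class containing $u^\star$ is within $O(\sqrt{d\tau}\,\|\nabla^3\phi\|_T)$ of it. Our example has $\|\nabla^3\phi\|_T=\sqrt6\|\phi\|_T$. For data with this normalization, a small fixed relative error therefore takes $\Theta(d)$ steps in the worst case.

## 5 Trade-offs for Higher-Order Integrators

We now allow an arbitrary Runge–Kutta scheme. The proofs are in Appendix C.

**A fixed number of stages.** Call a polynomial *caloric* if it solves $\partial_tU+\frac12\Delta U=0$. Let $\mathcal V_{D,K}$ be the span of the functions $(1-t)^lU$, where $1\le l\le K$ and $U$ is caloric of degree at most $D$ in $x$. Every polynomial that vanishes at time $T$ lies in one of these spaces.

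**Theorem 5.1.** *Fix a Runge–Kutta scheme of order $p\ge2$ and integers $K\ge1$, $D\ge p+1$. Assume either that $D=p+1$, or that the scheme is symmetric and $N\ge\sqrt d$. Put*

$$\Gamma=d^{\lceil p/2\rceil}\,\tau^{p-1}.$$

*There are $c,C>0$, depending only on the scheme, $D$ and $K$, with the following properties.*

*(a) The largest bias over polynomials $\phi$ of degree at most $D$ lies between $c\Gamma$ and $C\Gamma$.*

*(b) If $N\ge C$ and $\Gamma\ge C$, there is a polynomial $\phi$ of degree $p+1$ for which every minimizer of $L$ over $u^\star+\mathcal V_{D,K}$ has $\operatorname{err}(u)\ge c$.*

*(c) If $\Gamma\le c$, then for every nonzero polynomial $\phi$ of degree at most $D$, every minimizer of $L$ over $u^\star+\mathcal V_{D,K}$ has $\operatorname{err}(u)\le C\sqrt\Gamma$.*

The threshold is therefore $N\asymp d^{\lceil p/2\rceil/(p-1)}$. Since $p\le2s$, its exponent is at least $s/(2s-1)$.

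| Scheme | Order | Steps for a small fixed error |
|---|---|---|
| Heun, midpoint | $2$ | $\Theta(d)$ |
| Classical RK4, two-stage Gauss | $4$ | $\Theta(d^{2/3})$ |
| $s$-stage Gauss | $2s$ | $\Theta(d^{s/(2s-1)})$ |

**Arbitrarily many stages.** The constants in Theorem 5.1 depend on the scheme, so one might let the scheme vary with $d$. The next result has absolute constants and covers that possibility.

**Proposition 5.2.** *For every $d\ge1$, $N\ge2$ and Runge–Kutta scheme of order at least two, at least one of the following holds:*

*(a) $\operatorname{Bias}(q(\cdot,T))\ge d\tau/128$;*

*(b) for $\phi=0$, there is $u\in\mathcal V_{2,1}$ with $\|u-u^\star\|_{\rm grid}=1$ and $L(u)\le2304/(d\tau^2)$.*

The proof depends only on $\mu=\sum_ib_ic_i^2$. Removing the bias in (a) requires $\mu=1/3$, while removing the instability behind (b) requires $\mu=1/4$. Hence, when $N\ll\sqrt d$, every Runge–Kutta loss is either large at a true solution or small at a wrong one.

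## 6 Dimension-Free Integration

We return to the full family (3.2). After merging and discarding stages, we may assume that the pairs $(c_i,\gamma_i)$ are distinct and that $(a_i,b_i)\ne(0,0)$. The proofs are in Appendix D.

**Theorem 6.1.** *Fix a scheme and $N$. The following are equivalent.*

*(i) For each $D$, $\operatorname{Bias}(\phi)$ is bounded uniformly over all $d$ and all nonzero polynomials $\phi$ of degree at most $D$.*

*(ii) Every stage satisfies $\gamma_i=c_i^2$ and $a_i=2b_ic_i$.*

The first condition in (ii) evaluates the model at the time equal to the variance of a coordinate of $B_{t_n}+c_i\xi_n$. The second gives each stage conditional mean zero. No Runge–Kutta scheme of positive order satisfies both, because they would force $c_i\in\{0,1\}$ and $c_i=1/2$. EM satisfies both, but its bias does not vanish with $\tau$.

With Heun's nodes and noise weights, (ii) forces $a=(0,1)$. Restoring the driver $h$ gives the *right-corrected* residual

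$$\begin{aligned}r_n^{\rm RC}[u]={}&u_{n+1}(B_{t_{n+1}})-u_n(B_{t_n})-\tau h[u](B_{t_n},t_n)\\&-\tfrac12\big(\nabla u_n(B_{t_n})+\nabla u_{n+1}(B_{t_{n+1}})\big)\cdot\xi_n+\tfrac\tau2\Delta u_{n+1}(B_{t_{n+1}}).\end{aligned}$$

It contains one Laplacian, where the Heun residual contains two. Write $L_{\rm RC}$ for its loss.

**Theorem 6.2.** *Let $h[u]=h_0(x,t,u,\nabla u)$, where*

$$|h_0(x,t,y,z)-h_0(x,t,y',z')|\le K_h(|y-y'|+|z-z'|),\qquad K_h\tau\le1/2 .$$

*Let $u^\star$ be an admissible solution of (3.1), put $h^\star=h[u^\star]$, and set*

$$M=\sup_t\max\big\{\|\nabla^3u^\star\|_t,\ \|\nabla h^\star\|_t,\ \|(\partial_t+\tfrac12\Delta)h^\star\|_t\big\}.$$

*Then $L_{\rm RC}(u^\star)\le\tau M^2$. Every admissible $u$ with terminal value $\phi$ satisfies*

$$\max_{0\le n\le N}\|u_n-u_n^\star\|_{t_n}\le C\big(\sqrt{L_{\rm RC}(u)}+\sqrt\tau M\big),$$

*where $C$ depends only on $K_h$.*

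For the heat equation, $M=\|\nabla^3\phi\|_T$. Theorem 6.2 then removes both occurrences of $d$ from Theorem 4.3, and it also controls the initial value $u(0,0)$.

## 7 Conclusion and Future Work

Stratonovich integration removes the EM bias in each fixed dimension, but the number of steps it needs can grow with the dimension. The sharp growth is $d$ for Heun and, on polynomial models, $d^{s/(2s-1)}$ for the best $s$-stage method. Within the family (3.2), the bias stays bounded in $d$ only when the stages follow Brownian scaling. Natural next steps are to extend this characterization to state-dependent diffusions and to test the right-corrected loss with neural networks.

## A Limitations

(a) *Scope.* The results concern one-step population losses with an exact terminal condition. The lower bounds are worst-case and use polynomial data. They do not contradict the fixed-dimension theorems or the experiments of [1], and we ran no experiments.

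(b) *Model classes.* Theorem 4.2 allows arbitrarily rich classes, whereas Theorem 5.1(b,c) concerns polynomial classes. We have not determined the minimizers of schemes with interior stages over all admissible functions.

(c) *Rates.* The thresholds in $d$ are sharp. For Heun with $N\gg d$, our lower and upper error bounds are $d\tau$ and $\sqrt{d\tau}$, and we do not close this gap.

## B Proofs for the Heun Loss

### B.1 Auxiliary results

We use the following standard facts about Hermite expansions [14]. The $k$th *chaos* is the span of the Hermite polynomials of degree $k$ for $\mathsf N(0,tI_d)$.

**(F1)** $\mathbb E\psi(x+B_t)^2=\sum_k\frac{t^k}{k!}|\nabla^kP_t\psi(x)|^2$. This gives (4.1) and $\|P\psi\|_t\le\|\psi\|_{t+\tau}$.

**(F2)** If $\pi$ is a homogeneous polynomial of degree $k$, then $W_\pi:=e^{-t\Delta/2}\pi$ is caloric and lies in the $k$th chaos at time $t$. Moreover,

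$$\mathbb E[\psi(B_t)W_\pi(B_t,t)]=t^k\,\mathbb E[\pi(\nabla)\psi(B_t)],\qquad \|W_\pi\|_t^2=t^k\,\pi(\nabla)\pi .$$

**(F3)** If $\psi$ has chaos components $\psi^{(k)}$ at time $t>0$, then

$$\|\nabla^j\psi\|_t^2=t^{-j}\sum_{k\ge j}\frac{k!}{(k-j)!}\|\psi^{(k)}\|_t^2 .$$

We also use the polarized forms of (4.1) and (F3), and three elementary relations. First, Cauchy–Schwarz gives

$$|\nabla^k\Delta^j\psi|\le d^{j/2}|\nabla^{k+2j}\psi|. \tag{B.1}$$

Second, for $k\le d$ let $\pi_{k,j}=x_1\cdots x_k|x|^{2j}$. Since $\Delta\pi_{k,j}=2j(d+2k+2j-2)\pi_{k,j-1}$,

$$\pi_{k,j}(\nabla)\pi_{k,j}=\prod_{i=1}^j2i(d+2k+2i-2). \tag{B.2}$$

Third, $(1-k/2)^2/k!\le1/(24\,(k-3)!)$ for $k\ge3$. Applying (F1) to $\nabla^3\psi$ therefore gives

$$\sum_{k\ge2}\frac{\tau^k}{k!}\Big(1-\frac k2\Big)^2\|\nabla^kP\psi\|_t^2\le\frac{\tau^3}{24}\|\nabla^3\psi\|_{t+\tau}^2. \tag{B.3}$$

Put $m=d+2$. Then $q=W_{\pi_{1,1}}$ and $\Delta q=2mx_1$, and

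$$\|q\|_t^2=2mt^3,\quad\|\nabla q\|_t^2=6mt^2,\quad\|\nabla^2q\|_t^2=12mt,\quad|\nabla^3q|^2=12m. \tag{B.4}$$

For a sequence $z$ we write $\delta z_n=z_{n+1}-z_n$.

### B.2 Proof of Lemma 4.1

Differentiation and Gaussian integration by parts give

$$\mathbb E\nabla_\xi^k\big[\xi\cdot\nabla u_{n+1}(x+\xi)\big]=(k+\tau\Delta)\nabla^kPu_{n+1}(x). \tag{B.5}$$

The terms of the Heun residual containing $u_{n+1}$ thus contribute $(1-\frac12(k+\tau\Delta)+\frac\tau4\Delta)\nabla^kPu_{n+1}$ to $\rho_k$. Those containing $u_n$ contribute $-(1-\frac\tau4\Delta)u_n$ to $\rho_0$ and $-\frac12\nabla u_n$ to $\rho_1$. This proves the formulas.

Let $\mathbf e_1$ be the first coordinate vector. For $u=q$, the nonzero coefficients are $\rho_1=-\frac{m\tau}2\mathbf e_1$ and $\rho_3=-\frac12\nabla^3q$. Hence $\mathbb Er_n^2=\tau^3m(m+2)/4$, and the bias is $(m+2)\tau/8$.

For EM, we have $\rho_0=Pu_{n+1}-u_n$, $\rho_1=\nabla\rho_0$, and $\rho_k=\nabla^kPu_{n+1}$ for $k\ge2$. If $u_n=\alpha_nq_n+\beta_nx_1$, then (B.4) gives

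$$\frac{L_{\rm EM}(u)}{2m}=\frac1\tau\sum_n\Big[(t_n^3+3\tau t_n^2)(\delta\alpha_n)^2+(3t_n\tau^2+\tau^3)\alpha_{n+1}^2+\frac{t_{n+1}}{2m}(\delta\beta_n)^2\Big].$$

At $\alpha\equiv1$, $\beta\equiv0$ this equals $(3-\tau)/2$. ∎

The last display also justifies the comparison after Theorem 4.2. An EM minimizer has $\beta\equiv0$. It has $\alpha_n\in[0,1]$ for $n\ge1$, since otherwise clipping would lower the loss. Its squared error is therefore at most $\tau\sum_{n<N}t_n^3\le1/4$.

### B.3 Proof of Theorem 4.2

Write $L=L_{\rm Heun}$, and let $Q$ be the symmetric bilinear form with $Q(u,u)=L(u)$. Put $\ell=L/(2m)$, $\Lambda=m\tau$ and $\lambda=\tau\sqrt m$. In this proof, expectations of functions indexed by $n$ are taken at $B_{t_n}$.

**Three Hermite coefficients.** For an admissible $u$ with terminal value $\phi$, define

$$\alpha_n=\frac{\mathbb E\,\partial_1\Delta u_n}{2m},\qquad\beta_n=\mathbb E\,\partial_1u_n,\qquad\omega_n=\frac{\tau\,\mathbb E\,\partial_1\Delta^2u_n}{8m},\qquad\sigma_n=\alpha_n+\alpha_{n+1}.$$

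The triple $(\alpha_n,\beta_n,\omega_n)$ equals $(1,0,0)$ at $n=N$, and at every $n$ when $u=q$. Project $u_n-q_n$ on the orthogonal functions $q_n$, $x_1$ and $W_{\pi_{1,2}}$. By (F2), (B.2) and $8m(m+2)\le16m^2$,

$$\operatorname{err}(u)^2\ge\tau\sum_{n=1}^{N-1}\Big[t_n^3(1-\alpha_n)^2+\frac{t_n}{2m}\beta_n^2+\frac{2t_n^5}{\lambda^2}\omega_n^2\Big]. \tag{B.6}$$

**A lower bound on the loss.** Set $\nu_n=\delta\beta_n-\frac\Lambda2\delta\alpha_n$. By Lemma 4.1,

$$\mathbb E\,\partial_1\rho_0=\nu_n,\qquad\mathbb E\,\rho_1\cdot\mathbf e_1=\tfrac12\big(\nu_n-\tfrac\Lambda2\sigma_n\big).$$

The projection of $r_n[u]$ on the span of the first coordinates $B^1_{t_n}$ and $\xi^1_n$ therefore has squared norm

$$A_n=t_n\nu_n^2+\tfrac\tau4\big(\nu_n-\tfrac\Lambda2\sigma_n\big)^2 .$$

As a function of $\nu_n$, this has minimum $\frac{\tau\Lambda^2}4\frac n{4n+1}\sigma_n^2$, attained at

$$\nu_n=\frac{\Lambda\sigma_n}{2(4n+1)}. \tag{B.7}$$

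Consequently,

$$\ell(u)\ge\frac\Lambda{40}S^2,\qquad S^2:=\tau\sum_{n=1}^{N-1}\sigma_n^2. \tag{B.8}$$

Let $I=\{n:N/2\le n<N\}$ and $\|z\|_I^2=\tau\sum_{n\in I}z_n^2$. We have $1/3\le\tau|I|\le1/2$. If $z_N=0$, then $\|(z_n+z_{n+1})_n\|_I\le2\|z\|_I$. Apply this to $z=1-\alpha$, for which $z_n+z_{n+1}=2-\sigma_n$. Since (B.6) gives $\|1-\alpha\|_I\le\sqrt8\operatorname{err}(u)$, we obtain

$$6\operatorname{err}(u)\ge1-S. \tag{B.9}$$

Together, (B.8) and (B.9) prove the first assertion of (b).

**A competitor.** If $u_n=\alpha_nq_n+\beta_nx_1$ for all $n$, the only nonzero coefficients are

$$\rho_0=\delta\alpha_n\,q_n+\nu_nx_1,\quad \rho_1=\tfrac12\delta\alpha_n\nabla q_n+\tfrac12\big(\nu_n-\tfrac\Lambda2\sigma_n\big)\mathbf e_1,\quad \rho_3=-\tfrac12\alpha_{n+1}\nabla^3q. \tag{B.10}$$

Choose $\beta$ so that (B.7) holds and $\beta_N=0$. By (B.4) and $t_n^3+\frac34\tau t_n^2\le1$,

$$\ell(u)\le\sum_{n=0}^{N-1}\Big[\frac{(\delta\alpha_n)^2}\tau+\frac{\Lambda\tau}{32}\sigma_n^2+\frac{\tau^2}4\alpha_{n+1}^2\Big].$$

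Take $\varepsilon=\tau\sqrt{\Lambda/32}$ and $\alpha_n=\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^{N-n}$. Then $|\alpha_n|\le1$ and $\delta\alpha_n=\varepsilon\sigma_n$. Since $\sum_n\sigma_n\delta\alpha_n=1-\alpha_0^2\le1$, we have $\sum_n(\delta\alpha_n)^2\le\varepsilon$ and $\sum_n\sigma_n^2\le1/\varepsilon$. Smooth interpolation in time gives a member of $u^\star+\mathcal V_0$ with

$$\ell\le\sqrt{\Lambda/8}+\tau/4. \tag{B.11}$$

This completes (b).

**Stationarity.** Now let $u$ be a minimizer, so that $Q(u,v)=0$ for all $v\in\mathcal V_0$. We have $r_n[\chi(t)x_1]=\delta\chi_n(B^1_{t_n}+\xi_n^1/2)$, and the increments $\delta\chi_n$ can be chosen freely. Thus $\mathbb E[r_n[u](B^1_{t_n}+\xi^1_n/2)]=0$ for each $n$, which is (B.7). Summing backward from $N$ gives

$$\beta_n=-\frac\Lambda2y_n,\qquad y_n:=1-\alpha_n+\sum_{k=n}^{N-1}\frac{\sigma_k}{4k+1}. \tag{B.12}$$

**The case $\Lambda\ge\Lambda_0:=320^2$.** By (B.8) and (B.11), $S^2\le20\Lambda^{-1/2}\le1/16$. Hence (B.9) gives $\operatorname{err}(u)\ge1/8$.

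For $n\ge N/2$, the sum in (B.12) is at most $\frac\tau2\sum_{k\in I}|\sigma_k|\le S/2$ in absolute value. Therefore $|y_n+y_{n+1}-(2-\sigma_n)|\le S$ on $I$, and so $2\|y\|_I\ge1-2S\ge1/2$. The middle term of (B.6) now gives

$$\operatorname{err}(u)\ge\frac\lambda4\|y\|_I\ge\frac\lambda{16}.$$

The two bounds prove (a) in this case.

**The case $\Lambda\le\Lambda_0$.** Since $\lambda\le\Lambda$, it suffices to prove $\operatorname{err}(u)\ge c\Lambda$. Fix a smooth nonzero $\chi\ge0$ supported in $[1/2,3/4]$, and let $v=\chi(t)(q+\frac\Lambda2x_1)$. Its coefficients are given by (B.10) with $\chi_n$ in place of $\alpha_n$ and with $\nu_n=0$.

For the coefficients of $u$, Lemma 4.1, (F2), (F3) and (B.7) give

$$\begin{aligned}\mathbb E[\rho_0q_n]&=2mt_n^3(\delta\alpha_n-\delta\omega_n),&\mathbb E[\rho_1\cdot\nabla q_n]&=3mt_n^2(\delta\alpha_n-2\omega_{n+1}),\\ \mathbb E[\rho_1\cdot\mathbf e_1]&=-\frac{\Lambda n\sigma_n}{4n+1},&\mathbb E\langle\rho_3,\nabla^3q\rangle&=-6m(\alpha_{n+1}+2\omega_{n+1}).\end{aligned}$$

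The last identity uses $\langle\nabla^3\psi,\nabla^3q\rangle=6\partial_1\Delta\psi$. The equation $Q(u,v)/(2m)=0$ thus reads

$$\begin{aligned}0=\sum_n\Big[&\frac{\delta\chi_n}\tau\Big(t_n^3(\delta\alpha_n-\delta\omega_n)+\tfrac34\tau t_n^2(\delta\alpha_n-2\omega_{n+1})\Big)\\&+\frac{\Lambda\tau}8\frac n{4n+1}(\chi_n+\chi_{n+1})\sigma_n+\frac{\tau^2}4\chi_{n+1}(\alpha_{n+1}+2\omega_{n+1})\Big].\end{aligned}$$

Suppose that $N\ge N_0$, a sufficiently large absolute constant. Then only indices with $1/4\le t_n<1-\tau$ contribute. At $\alpha\equiv1$, $\omega\equiv0$, the right side is at least $c\Lambda$. The rest is linear in $\alpha-1$ and $\omega$. The weights multiplying $\delta\alpha_n$ and $\delta\omega_n$ have increments $O(\tau)$ and vanish at both ends. Summation by parts and (B.6) therefore give

$$c\Lambda\le C(1+\Lambda)\,\tau\sum_{1/4\le t_n<1}\big(|1-\alpha_n|+|\omega_n|\big)\le C'(1+\Lambda)(1+\lambda)\operatorname{err}(u).$$

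As $\lambda\le\Lambda\le\Lambda_0$, this is the required bound.

If $N<N_0$, note that $1-\alpha_{N-1}$ and $y_{N-1}=1-\alpha_{N-1}+\frac{1+\alpha_{N-1}}{4N-3}$ are affine functions of $\alpha_{N-1}$ with no common zero. Also $\lambda\ge1/N_0$. The term $n=N-1$ of (B.6) then bounds $\operatorname{err}(u)$ below by an absolute constant, which suffices.

**Minimizing sequences.** We may pass to a subsequence along which the error converges to a finite limit inferior. By (B.6), we may also assume that $(\alpha_n,\beta_n,\omega_n)_{n\ge1}$ converges. For each $v\in\mathcal V_0$,

$$Q(u,v)^2\le L(v)\big(L(u)-\inf L\big)\to0 .$$

The limiting coefficients therefore satisfy all the relations used above, which involve only indices $n\ge1$. ∎

### B.4 Proof of Theorem 4.3

**The loss at the solution.** Since $Pu^\star_{n+1}=u_n^\star$, Lemma 4.1 splits $r_n[u^\star]$ into two parts. The first has coefficients $-\frac\tau4\nabla^k\Delta u_n^\star$ for $k\ge1$, so it is $-\tau/4$ times an increment of the martingale $\Delta u^\star(B_t,t)$. By (F3) and (B.1), its loss is

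$$\frac\tau{16}\operatorname{Var}\Delta\phi(B_T)\le\frac{d\tau}{16}\|\nabla^3\phi\|_T^2 .$$

The second has coefficients $(1-k/2)\nabla^kPu^\star_{n+1}$ for $k\ge2$. By (B.3), its loss is at most $\frac\tau{24}\|\nabla^3\phi\|_T^2$. The bound follows from the triangle inequality and $1/4+1/\sqrt{24}<1/2$.

**Stability.** Let $e=u-u^\star$, let $\rho_k$ be the coefficients of $r_n[e]$, and put $\eta_n^2=\mathbb Er_n[e]^2$. Write $G=L_{\rm Heun}(e)$, so that $G\le2L_{\rm Heun}(u)+2L_{\rm Heun}(u^\star)$.

The functions $z_n=(1-\frac\tau4\Delta)e_n$ satisfy $z_n=Pz_{n+1}-\rho_0$ and $z_N=0$. Hence

$$\|z_n\|_{t_n}\le\sum_k\eta_k\le\sqrt G .$$

Fix $1\le n<N$ and take all norms at time $t_n$. Let $\Pi$ be the projection onto chaoses of degree at least two. Put

$$\psi_2=\tfrac\tau4\Delta Pe_{n+1},\qquad\psi_1=\tfrac12(Pe_{n+1}-e_n)-\psi_2 .$$

Then $\rho_1=\nabla\psi_1$, $\rho_2=-\nabla^2\psi_2$, and $e_n=Pz_{n+1}-\psi_2-2\psi_1$. By (F3) and (4.1),

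$$\|\Pi\psi_1\|\le\sqrt{t_n}\|\rho_1\|\le\sqrt n\,\eta_n,\qquad\|\Pi\psi_2\|\le\frac{t_n}{\sqrt2}\|\rho_2\|\le n\eta_n .$$

Thus $\|\Pi e_n\|\le\sqrt G+3n\eta_n$.

For the remaining part of $e_n$, write $(1-\Pi)e_n=(1-\Pi)z_n+\frac\tau4(1-\Pi)\Delta e_n$. Only the second and third chaoses of $e_n$ enter the last term. So (B.1) and (F3) give $\|(1-\Pi)\Delta e_n\|\le\sqrt{6d}\,\|\Pi e_n\|/t_n$, and

$$\|e_n\|\le\sqrt G+\big(1+\sqrt d/n\big)\big(\sqrt G+3n\eta_n\big).$$

Square, multiply by $\tau$, and sum over $n$. Using $\sum_nn^{-2}<2$, $\sum_n\eta_n^2=\tau G$ and $n\tau\le1$, we obtain $\|e\|_{\rm grid}^2\le C(1+d\tau)G$. ∎

## C Proofs for Higher-Order Integrators

### C.1 The symbol of a scheme

In Appendices C and D we put $\lambda=\tau\sqrt d$, and for caloric $U$ we write $\|U\|=\|U(\cdot,T)\|_T$. Given any scheme and a time factor $\chi$, define

$$\Sigma_n^\chi(\zeta,\kappa)=\chi(t_{n+1})e^\zeta-\chi(t_n)-\sum_i\chi(t_n+\gamma_i\tau)\Big(b_i\zeta+\big(b_ic_i-\tfrac{a_i}2\big)\kappa\Big)e^{c_i\zeta+(c_i^2-\gamma_i)\kappa/2}.$$

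Expand this as $\sum_{k,j}\Sigma^\chi_{n;k,j}\,\zeta^k\kappa^j/k!$. For $\chi\equiv1$ we write $\Sigma$ and $\Sigma_{k,j}$.

**Lemma C.1.** *For a caloric polynomial $U$, the residual $r_n[\chi U]$ has coefficients*

$$\rho_k=\sum_j\Sigma^\chi_{n;k,j}\,\tau^j\nabla^k\Delta^jU_n. \tag{C.1}$$

*If $U$ has degree at most $D$, where $D\ge2$, and $\chi=(1-t)^l$ with $l\le K$, then*

$$L(U)\le C\|U\|^2\max\{\tau^{k-2}\lambda^{2j}:\ \Sigma_{k,j}\ne0,\ k+2j\le D\}, \tag{C.2}$$

$$r_n[\chi U]=\chi_nr_n[U]+\delta\chi_n\,U_n(B_{t_n})+\tau\vartheta_n,\qquad\|\vartheta_n\|_{L^2}\le C\big(\sqrt\tau+\lambda+\lambda^{\lfloor D/2\rfloor}\big)\|U\|. \tag{C.3}$$

*Here $C$ depends only on the scheme, $D$ and $K$, and an empty maximum is zero.*

*Proof.* Let $E_\theta=e^{\theta\cdot x-|\theta|^2t/2}$. A Gaussian integral gives, for $y\in\mathbb R^d$,

$$\mathbb E_\xi\,r_n[\chi E_\theta](x,\xi+y)=E_\theta(x,t_n)\,\Sigma_n^\chi(\theta\cdot y,\tau|\theta|^2).$$

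Differentiating $k$ times at $y=0$ proves (C.1) for $E_\theta$. The $\theta$-derivatives of $E_\theta$ at zero span the caloric polynomials, so (C.1) holds for them as well.

By (B.1) and (F3),

$$\tau^{k/2+j}\|\nabla^k\Delta^jU_n\|_{t_n}\le C\tau^{k/2}\lambda^j\|U\|,$$

and the left side vanishes if $k+2j>D$. With (4.1), this gives (C.2).

Finally, each Taylor coefficient of $\Sigma_n^\chi-\chi_n\Sigma$ is $O(\tau)$, and its constant coefficient is $\delta\chi_n$. Applying the same estimate to the terms with $(k,j)\ne(0,0)$ gives (C.3). ∎

For a Runge–Kutta scheme we also use the following form of the chain rule. With $g(c)=u(B_{t_n}+c\xi_n,t_n+c\tau)$,

$$r_n[u]=\int_0^1g'(c)\,\mathrm dc-\sum_ib_ig'(c_i)+\tau\sum_ib_iR[u](B_{t_n}+c_i\xi_n,t_n+c_i\tau). \tag{C.4}$$

### C.2 Proof of Theorem 5.1

Put $J=\lceil p/2\rceil$. Since $2J\ge p$, we have $\lambda^{2J}\le\tau\Gamma$. Let $Q$ be the bilinear form of $L$.

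**Upper bound on the bias.** Let $\varrho(z)=e^z-1-z\sum_ib_ie^{c_iz}$. The order conditions say that $\varrho(z)=O(z^{p+1})$. For $\kappa\ge0$ and a scalar standard Gaussian $w$,

$$\Sigma(\zeta,\kappa)=\mathbb E\,\varrho(\zeta+\sqrt\kappa\,w-\kappa/2).$$

Hence $\Sigma_{k,j}=0$ whenever $k+2j\le p$. If $D=p+1$, each term in (C.2) is $\tau^{p-1}d^j$ with $j\le J$, and so is at most $\Gamma$.

Now suppose that the scheme is symmetric and $\lambda\le1$. Symmetry makes $p$ even, so $p=2J$. It also gives

$$\Sigma(0,\kappa)=-\kappa\sum_ib_i\big(c_i-\tfrac12\big)e^{-c_i(1-c_i)\kappa/2}=0 .$$

Only pairs with $k\ge1$ and $k+2j\ge2J+1$ remain in (C.2). If $j\ge J$, the term is at most $\lambda^{2J}/\tau=\Gamma$. If $j<J$, it is at most $\tau^{2J-1}d^j\le\Gamma$. In both cases of the theorem, therefore,

$$L(U)\le C\Gamma\|U\|^2\quad\text{for caloric $U$ of degree at most $D$.} \tag{C.5}$$

**Lower bound on the bias.** Let $\iota=p+1-2J\in\{0,1\}$ and $\pi=\pi_{\iota,J}$. For $u=W_\pi$, the function $g$ in (C.4) is a polynomial of degree at most $p+1$, and its coefficient of $c^{p+1}$ is $\pi(\xi_n)$. Thus

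$$r_n[W_\pi]=\Big(1-(p+1)\sum_ib_ic_i^p\Big)\pi(\xi_n). \tag{C.6}$$

The prefactor is nonzero by the definition of $p$. Moreover,

$$\mathbb E\pi(\xi_n)^2=\tau^{p+1}\prod_{i=0}^{2J-1}(d+2\iota+2i)\ge\tau^{p+1}d^{2J},$$

while $\|W_\pi\|^2\le Cd^J$ by (B.2). The bias is therefore at least $c\Gamma$. This proves (a).

**Norms on the model space.** For $e=\sum_{l=1}^K(1-t)^lU_l\in\mathcal V_{D,K}$, put $\|e\|_*^2=\sum_l\|U_l\|^2$. We claim that for $N\ge C$,

$$c\|e\|_*\le\|e\|_{\rm grid}\le C\|e\|_*,\qquad\tau\sum_{n=0}^{N-1}\Big\|\frac{Pe_{n+1}-e_n}\tau\Big\|_{t_n}^2\ge c\|e\|_*^2. \tag{C.7}$$

To see this, expand each $U_l$ in caloric Hermite polynomials, normalized at time $T$. These are orthogonal at every time. One of degree $k$ has squared norm $t^k$, and in $e$ it is multiplied by a polynomial $\chi$ of degree at most $K$ with $\chi(1)=0$. Its contributions to the two discrete sums in (C.7) converge to $\int_0^1t^k\chi^2$ and $\int_0^1t^k(\chi')^2$. Both limits are positive definite forms on a $K$-dimensional space. Since $k\le D$ and nothing here depends on $d$, the claim follows.

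**Proof of (b).** Take $u^\star=W_\pi/\|W_\pi\|$ and $v=(1-t)u^\star$, and assume $\Gamma\ge1$. In both cases of the theorem, the factor $\sqrt\tau+\lambda+\lambda^{\lfloor D/2\rfloor}$ in (C.3) is at most $C(1+\sqrt{\tau\Gamma})$. Hence (C.3) and (C.5) give

$$L(e)\le C\Gamma\|e\|_*^2\qquad(e\in\mathcal V_{D,K}). \tag{C.8}$$

By (C.6), $\mathbb Er_n[u^\star]^2$ does not depend on $n$. The average of $1-t_n$ over $0\le n<N$ is at least $1/2$. So (C.3) also gives

$$Q(u^\star,v)\ge\tfrac12L(u^\star)-C\sqrt{L(u^\star)}\big(1+\sqrt{\tau\Gamma}\big)\ge c\Gamma,$$

once $\Gamma$ and $N$ are large enough. If $u^\star+e$ is a minimizer, then $Q(e,v)=-Q(u^\star,v)$. By Cauchy–Schwarz and (C.8),

$$c\Gamma\le\sqrt{L(e)L(v)}\le C\Gamma\|e\|_* .$$

Now (C.7) gives $\operatorname{err}(u^\star+e)\ge c$.

**Proof of (c).** If $\Gamma$ is small, then so are $\tau$ and $\lambda$, because $\tau^{p-1}\le\Gamma$ and $\lambda^{2J}\le\Gamma$. For $e\in\mathcal V_{D,K}$, the middle terms in (C.3) sum to $(Pe_{n+1}-e_n)(B_{t_n})$. By (C.5) and (C.7),

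$$\sqrt{L(e)}\ge\big(c-C(\sqrt\Gamma+\sqrt\tau+\lambda)\big)\|e\|_*\ge\tfrac c2\|e\|_* .$$

For a minimizer $u^\star+e$, we have $\sqrt{L(e)}\le2\sqrt{L(u^\star)}\le C\sqrt\Gamma\|\phi\|_T$. A last application of (C.7) proves (c). ∎

### C.3 Proof of Proposition 5.2

Let $\mu=\sum_ib_ic_i^2$. By (C.4), $r_n[q]=(1-3\mu)\xi_n^1|\xi_n|^2$. The bias is therefore $(1-3\mu)^2(d+4)\tau/2$, which gives (a) when $|\mu-1/3|\ge1/24$.

Otherwise $7/24<\mu<3/8$. Put

$$\beta=d\tau\big(2\mu-\tfrac12\big)\ge\frac{d\tau}{12},\qquad v=(1-t)\big(|x|^2-dt+\beta\big).$$

Then $v\in\mathcal V_{2,1}$ and $R[v]=-(|x|^2-dt+\beta)$. The function $g$ in (C.4) is cubic, with leading coefficient $-\tau|\xi_n|^2$. Substitution gives

$$-r_n[v]/\tau=\big(|B_{t_n}|^2-dt_n\big)+B_{t_n}\cdot\xi_n+(1-2\mu)\big(|\xi_n|^2-d\tau\big).$$

These three terms are orthogonal. Their variances sum to at most $2dt_n^2+dt_n\tau+2d\tau^2\le2d$, so $L(v)\le2d$. On the other hand,

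$$\|v\|_{\rm grid}^2\ge\beta^2\tau\sum_{n=1}^{N-1}(1-t_n)^2\ge\frac{\beta^2}8\ge\frac{d^2\tau^2}{1152}.$$

The function $u=v/\|v\|_{\rm grid}$ satisfies (b). ∎

## D Proofs for Dimension-Free Integration

### D.1 Proof of Theorem 6.1

We show that each condition is equivalent to $\Sigma$ being independent of $\kappa$.

**Condition (i).** If $\Sigma$ is independent of $\kappa$, only $j=0$ occurs in (C.2), and (i) follows.

Conversely, suppose $\Sigma_{k,j}\ne0$ for some $j\ge1$. For $d\ge k$, take $\pi=\pi_{k,j}$ and $U=W_\pi$. The function $\partial_1\cdots\partial_k\Delta^{j'}U_n$ has mean zero at $B_{t_n}$ if $j'\ne j$, and equals $\pi(\nabla)\pi=\|U\|^2$ if $j'=j$. By (C.1), one entry of $\rho_k$ therefore has mean $\Sigma_{k,j}\tau^j\|U\|^2$. From (4.1) and (B.2),

$$\operatorname{Bias}(U(\cdot,T))\ge\frac{\Sigma_{k,j}^2}{k!}\,\tau^{k+2j-2}\,d^j .$$

This is unbounded in $d$, so (i) fails.

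**Condition (ii).** Put $\epsilon_i=(c_i^2-\gamma_i)/2$ and $\eta_i=b_ic_i-a_i/2$. Then

$$-\partial_\kappa\Sigma=\sum_i\big(\eta_i+\epsilon_ib_i\zeta+\epsilon_i\eta_i\kappa\big)e^{c_i\zeta+\epsilon_i\kappa}.$$

The pairs $(c_i,\epsilon_i)$ are distinct, so these exponentials are linearly independent over the polynomials. The expression thus vanishes exactly when $\eta_i=0$ and $\epsilon_ib_i=0$ for all $i$. If $\eta_i=b_i=0$, then $a_i=0$, which we excluded. The condition is therefore $\eta_i=\epsilon_i=0$ for all $i$, which is (ii). ∎

### D.2 Proof of Theorem 6.2

By (B.5), the right-corrected residual has coefficients

$$\rho_0=Pu_{n+1}-u_n-\tau h[u](\cdot,t_n),\qquad\rho_1=\tfrac12\nabla(Pu_{n+1}-u_n),\qquad\rho_k=\big(1-\tfrac k2\big)\nabla^kPu_{n+1}\quad(k\ge2).$$

**The loss at the solution.** We have

$$Pu^\star_{n+1}-u_n^\star=\int_0^\tau P_sh^\star(\cdot,t_n+s)\,\mathrm ds .$$

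The $s$-derivative of the integrand is $P_s(\partial_t+\frac12\Delta)h^\star(\cdot,t_n+s)$. Hence $\|\rho_0\|_{t_n}\le\tau^2M/2$ and $\|\rho_1\|_{t_n}\le\tau M/2$. By (4.1) and (B.3),

$$\mathbb E\,r^{\rm RC}_n[u^\star]^2\le\Big(\frac{\tau^4}4+\frac{\tau^3}4+\frac{\tau^3}{24}\Big)M^2\le\tau^3M^2 .$$

Thus $L_{\rm RC}(u^\star)\le\tau M^2$.

**Stability.** Let $e=u-u^\star$. Let $\eta_n$ be the $L^2$ norm of $r^{\rm RC}_n[u]-r^{\rm RC}_n[u^\star]$, and let $\tilde\rho_k$ be the coefficients of this difference. Then

$$e_n=Pe_{n+1}-\tau\big(h[u]-h^\star\big)(\cdot,t_n)-\tilde\rho_0,\qquad\nabla e_n=\nabla Pe_{n+1}-2\tilde\rho_1 .$$

By (4.1), $\|\tilde\rho_0\|_{t_n}\le\eta_n$ and $\|\tilde\rho_1\|_{t_n}\le\eta_n/\sqrt\tau$. The Lipschitz condition gives

$$(1-K_h\tau)\|e_n\|_{t_n}\le\|Pe_{n+1}\|_{t_n}+K_h\tau\|\nabla Pe_{n+1}\|_{t_n}+(1+2K_h)\eta_n .$$

By Cauchy–Schwarz and the first two terms of (F1), the first two summands on the right total at most $\sqrt{1+K_h^2\tau}\,\|e_{n+1}\|_{t_{n+1}}$. Iterating from $e_N=0$ yields

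$$\max_n\|e_n\|_{t_n}\le C\sum_n\eta_n\le C\big(\sqrt{L_{\rm RC}(u)}+\sqrt{L_{\rm RC}(u^\star)}\big),$$

where $C$ depends only on $K_h$. Together with $L_{\rm RC}(u^\star)\le\tau M^2$, this proves the theorem. ∎
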